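\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\dto}{\xrightarrow{\,d\,}}

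\begin{document}

\title{Periodogram Noise and Translational Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the periodogram of a stationary point process can recover a
positive diffuse structure factor without averaging. Under the usual
dependence assumptions it cannot, because its value at a random frequency
carries an exponential noise factor. Without such assumptions, the geometry of
the window decides the answer. Unless the modulus of the window is a multiple
of the indicator of a translational tile, the limiting relative error has a
positive lower bound common to all stationary point processes. This covers
compactly supported smooth tapers, and balls in dimension at least two.
Conversely, a single ergodic hyperuniform process has, for every tile, a
sequence of scales along which its periodogram converges almost surely to its
positive structure factor at almost every frequency of a prescribed ball.
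Convergence along all scales never occurs. We also describe the possible
limits of the Fourier sums: they are invariant under the Heisenberg group, and
they are dense among the random functionals with this invariance.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\eta$ is a stationary point process in $\bR^d$ whose intensity
$\rho_\eta$ is positive and whose counts in bounded sets have finite variance.
When $\eta$ is weakly dependent, its periodogram keeps fluctuating however
large the observed pattern is. Spectral tests of hyperuniformity
\cite{KLH26,Bjo26b} are calibrated on these fluctuations. We ask whether a
process with diffuse spectrum can avoid them.

Let $\lambda_d$ be Lebesgue measure, let $B_r$ be the ball of radius $r$ about
the origin, and set
\[
 e(t):=e^{2\pi it},\quad \chi_\xi(x):=e(\langle x,\xi\rangle),\quad
 \hat f(\xi):=\int f\overline{\chi_\xi}\,d\lambda_d,\quad
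 D_Rf:=R^{-d/2}f(\cdot/R).
\]
Let $\cD$ be the span of the Schwartz functions and the bounded Borel
functions with bounded support. For $f\in\cD$, the centered statistic
$M(f):=\sum_{x\in\eta}f(x)-\rho_\eta\int f\,d\lambda_d$ satisfies
\[
 \E|M(f)|^2=\int|\hat f|^2\,d\sigma_\eta,
\]
where the Bartlett measure $\sigma_\eta$ is symmetric and translation bounded;
see \cite[Section~2]{KLH26} and \cite[Proposition~2.1]{Bjo26a}. We allow
$\sigma_\eta$ to have a singular part, and write its absolutely continuous
part as $\rho_\eta S_\eta\lambda_d$. The process is hyperuniform exactly when
$\sigma_\eta(B_r)=o(r^d)$ as $r\downarrow0$ \cite[Proposition~3.3]{BH24}.

A \emph{window} is a bounded Borel function $h:\bR^d\to\bC$ with bounded
support and $\|h\|_2=1$. Its periodogram is
\[
 I_{R,h}(u):=\rho_\eta^{-1}R^{-d}
 \Bigl|\sum_{x\in\eta}h(x/R)\chi_u(x)\Bigr|^2 .
\]
Replacing $\rho_\eta$ by a consistent estimator changes none of the limit laws
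below. A random frequency $U$ is \emph{admissible} if it is independent of
$\eta$, has a density, and satisfies $S_\eta(U)>0$ almost surely. We study the
\emph{noise factor} and its distance from one,
\[
 W_R:=\frac{I_{R,h}(U)}{S_\eta(U)},\qquad
 \Delta_R:=\E\min\{1,|W_R-1|\}.
\]
Bj\"orklund's test \cite{Bjo26b} samples the periodogram at random
frequencies. It assumes a Fourier condition (F), namely that the Fourier sums
have independent complex Gaussian limits at almost every tuple of frequencies.
Then $W_R\dto\operatorname{Exp}(1)$. We make no assumption on dependence.

\medskip\noindent\textbf{Informal result.}\
The noise factor can tend to one along a sequence of scales if and only if
$|h|$ is a multiple of the indicator of a set that tiles space by
translations. It never tends to one along all scales.

\subsection{Tiling windows and the main result}

A bounded Borel set $\Omega$ is a \emph{tile} if
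$\sum_{t\in T}\ind_\Omega(\cdot-t)=1$ almost everywhere for some countable
$T\subset\bR^d$. We call $h$ a \emph{tiling window} if
$|h|=\lambda_d(\Omega)^{-1/2}\ind_\Omega$ almost everywhere for some tile
$\Omega$. The phase of $h$ is arbitrary. A point process is \emph{Delone} if
its realizations are uniformly discrete and relatively dense, with
deterministic constants.

\begin{maintheorem}[Tiling criterion]\label{thm:main}
Let $d\geq1$.
\begin{enumerate}
\item If the window $h$ is not a tiling window, there is $c(h)>0$ such that
\[
 \liminf_{R\to\infty}\Delta_R\geq c(h)
\]
for every $\eta$ and every admissible $U$.
\item For every $r>0$ there is an ergodic hyperuniform Delone process $\eta$,
with $\sigma_\eta$ absolutely continuous on $B_r$ and $S_\eta>0$ almost
everywhere on $B_r$, which has the following property. For every tiling window
$h$ there are deterministic scales $R_k\to\infty$ such that, almost surely,
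\[
 I_{R_k,h}(u)\longrightarrow S_\eta(u)
 \qquad\text{for almost every }u\in B_r.
\]
\item For every window $h$ and every $t>1$ there is $c(h,t)>0$ such that
\[
 \liminf_{R\to\infty}(\Delta_R+\Delta_{tR})\geq c(h,t)
\]
for every $\eta$ and every admissible $U$.
\end{enumerate}
\end{maintheorem}

Thus the unweighted periodogram of a planar pattern can be asymptotically free
of noise in a square or a regular hexagon, but not in a disc or a triangle.
Part (1) applies to all the smooth windows of \cite{Bjo26b}. The unweighted
ball of \cite[Section~4.2]{Bjo26b} falls under (2) when $d=1$ and under (1)
when $d\geq2$.

\medskip\noindent\textbf{Scope.}\
The constants come from compactness. We identify their optimal values as
minima of variational problems, but do not compute them. The process in (2)
satisfies $\sigma_\eta(B_\varepsilon)=O(\varepsilon^n)$ for every $n$, so it
obeys the low-frequency model of \cite{Bjo26b}. Its intensity depends on $r$,
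and its spectrum may have a singular part outside $B_r$.
Remark~\ref{rem:cox} treats processes with $\sigma_\eta\ll\lambda_d$ on all of
$\bR^d$.

\subsection{What replaces the Fourier condition}

Let $\zeta$ be uniform on the unit circle and independent of $(\eta,U)$. For
$f\in\cD$, put
\[
 Z_R(f;u):=M(\chi_uD_Rf),\qquad
 X_R(f):=\frac{\zeta\,Z_R(f;U)}{\sqrt{\rho_\eta S_\eta(U)}}.
\]
For $z=(x,\xi)\in\bR^{2d}$, let $\pi(z)f:=\chi_\xi f(\cdot-x)$. A \emph{Weyl
field} is a complex-linear map $X:L^2(\bR^d)\to L^2(\Pp)$ such that
\[
 \E|X(f)|^2\leq\|f\|_2^2,\qquad
 X(\omega\pi(z)f)\stackrel d=X(f)
 \qquad(f\in L^2,\ z\in\bR^{2d},\ |\omega|=1).
\]
We write $X_k\to X$ if $X_k(f)\dto X(f)$ for all $f\in\cD$. By linearity this
gives convergence of all finite-dimensional laws. Let $\fW$ be the space of
laws of Weyl fields.

\begin{maintheorem}[Possible Fourier limits]\label{thm:limits}
\leavevmode
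\begin{enumerate}
\item For every $\eta$ and every admissible $U$, each sequence of scales
tending to infinity has a subsequence along which $X_R$ converges to a Weyl
field $X$. Along it, $W_R\dto|X(h)|^2$ for every window $h$.
\item The limits that arise from ergodic hyperuniform Delone processes are
dense in $\fW$.
\end{enumerate}
\end{maintheorem}

\begin{example}[White noise and combs]
Complex white noise is a Weyl field, and gives the exponential law. Another
Weyl field is $X(f)=\rho_T^{-1/2}\sum_{t\in T}\zeta_tf(t)$, where $T$ is a
stationary point process and the $\zeta_t$ are independent uniform phases. If
$\Omega$ almost surely contains exactly one point of $T$, then $|X(h)|=1$
whenever $|h|=\lambda_d(\Omega)^{-1/2}\ind_\Omega$. This is how tilings enter.
\end{example}

\subsection{Relation to existing work}

Gaussian Fourier limits are known under cumulant conditions
\cite{Bri72,KLH26}, and at almost every frequency under regularity or entropy
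conditions \cite{PW10,CC13,Bjo26a}. The nearest result outside this setting is
\cite[Theorem~B]{Bjo26a}. It uses the Rudin--Shapiro sequence to build a
random measure on $\bR$ with a continuous Bartlett density and no Gaussian
limit. Our results go further in three directions.
\begin{enumerate}
\item \emph{Lower bounds.} Inconsistency of the periodogram is proved for
every process with a diffuse spectral component, uniformly in the process.
\item \emph{Limit laws.} We determine the closure of the set of all limits,
and decide when the noise factor can tend to one.
\item \emph{Realization.} The examples are point processes, in every
dimension. Unlike the example in \cite{Bjo26a}, they concern a bounded set of
frequencies.
\end{enumerate}

Several ingredients have precedents. Flatness of polynomials with quadratic
phases goes back to Littlewood \cite{Lit66}, and Guenais \cite{Gue99} used
Morse products of flat polynomials to obtain Lebesgue spectrum. There the sum
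runs over one complete block, whereas our window has a random position. That
limits taken at almost every point gain an extra invariance is familiar from
tangent fields \cite{Fal02}. Exact encoding of a band-limited signal in the
positions of points appears, on the line, in Logan's click modulation
\cite{Log84}; see \cite{Bjo26c} for other constructions of hyperuniform Delone
processes. Section~\ref{sec:density} uses the renormalization of theta sums by
$\operatorname{SL}_2(\bR)$, as in \cite{Mar99,CM16}. Windows of constant
modulus on a tile also occur in the work of Liu and Wang \cite{LW03} on
orthonormal Gabor bases. We use no result on such bases.

\section{Limits at a random frequency}

Here we prove the first half of Theorem~\ref{thm:limits}. Stationarity gives
invariance under translations, and the density of $U$ gives invariance under
modulations.

\begin{lemma}[Compactness]\label{lem:compact}
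Let $X_k$ be linear maps from $\cD$ to complex random variables such that
\begin{equation}\label{eq:tight}
 \limsup_{k\to\infty}\E\min\{K,|X_k(f)|^2\}\leq\|f\|_2^2
 \qquad(f\in\cD,\ K>0).
\end{equation}
Then a subsequence converges to a linear contraction
$X:L^2(\bR^d)\to L^2(\Pp)$. The space $\fW$ is compact and metrizable. Each
Weyl field has a constant $\varkappa\in[0,1]$ with
\begin{equation}\label{eq:schur}
 \E\bigl[X(f)\overline{X(g)}\bigr]=\varkappa\int f\bar g\,d\lambda_d.
\end{equation}
\end{lemma}

\begin{proof}
Each sequence $X_k(f)$ is tight. A diagonal argument gives joint convergence
on a countable $\bQ(i)$-subspace of $\cD$ that is dense in $L^2$. By
\eqref{eq:tight} the limit is a contraction on that subspace, so it extends to
$L^2$. Applying \eqref{eq:tight} to differences extends the convergence to
$\cD$.

Invariance passes to limits, so $\fW$ is sequentially compact. The functionals
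$f\mapsto\E\exp(i\operatorname{Re}X(f))$ are $1$-Lipschitz, and their values on
a countable dense set metrize $\fW$. Finally, the covariance operator of a Weyl
field commutes with the irreducible family $\pi(z)$. It is scalar by Schur's
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}\textup{(1)}]
Put
\[
 v_R(f;u):=\E|Z_R(f;u)|^2=\int R^d|\hat f(R(\xi-u))|^2\,d\sigma_\eta(\xi).
\]
For a bounded Borel set $B$, Fubini's theorem and translation boundedness give
\begin{equation}\label{eq:L2}
 \int_Bv_R(f;u)\,du=\int|\hat f(w)|^2\sigma_\eta(B+w/R)\,dw
 \leq C_B\|f\|_2^2.
\end{equation}
For Schwartz $f$, differentiation of measures gives
$v_R(f;u)\to\rho_\eta S_\eta(u)\|f\|_2^2$ for almost every $u$; the singular
part of $\sigma_\eta$ has derivative zero almost everywhere. Since $v_R^{1/2}$
is a seminorm in $f$, the bound \eqref{eq:L2} gives the same limit locally in
measure for all $f\in\cD$. Hence $\E[|X_R(f)|^2\mid U]\to\|f\|_2^2$ in
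probability. The conditional Jensen inequality yields \eqref{eq:tight}, and
there is a subsequential limit $X$.

Multiplying $f$ by a unimodular constant does not change the law of $X_R(f)$.
Neither does translating $f$ by $x$, since this translates $\eta$ and produces
a factor $\chi_U(Rx)$ that is absorbed by $\zeta$. For modulations,
\[
 Z_R(\chi_\xi f;U)=Z_R(f;U+\xi/R).
\]
By continuity of translation in $L^1_{\rm loc}$, the law of $U+\xi/R$ tends to
that of $U$ in total variation, and $S_\eta(U+\xi/R)/S_\eta(U)\to1$ in
probability. Thus $X_R(\chi_\xi f)$ and $X_R(f)$ have the same limit, and $X$
is a Weyl field.

Finally,
\begin{equation}\label{eq:center}
 \rho_\eta I_{R,h}(u)=\bigl|Z_R(h;u)+\rho_\eta R^{d/2}\hat h(-Ru)\bigr|^2.
\end{equation}
The second summand tends to zero in $L^2(\bR^d\setminus B_\varepsilon)$ for
each $\varepsilon>0$. So $W_R^{1/2}-|X_R(h)|\to0$ in probability.
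\end{proof}

\section{Weyl fields of constant modulus}

A field without noise turns out to have exactly one atom in each translate of
the window. We recover a tiling from these atoms.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $h$ be a window and $\Omega:=\{h\neq0\}$. If a Weyl field satisfies
$|X(h)|=1$ almost surely, then $\Omega$ is a tile and $h$ is a tiling window.
Moreover, for every Borel set $E$ contained in a translate of $\Omega$,
\begin{equation}\label{eq:hit}
 \Pp\bigl(X(\ind_E)\neq0\bigr)=\lambda_d(E)/\lambda_d(\Omega).
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis forces $\varkappa=1$ in \eqref{eq:schur}. Choose $a>0$ with
$\Omega\subset[-a,a]^d$. For each multi-index $\nu$ we have
$\E|X(y^\nu h)|\leq a^{|\nu|}$, so
$\sum_\nu(2a)^{-|\nu|}|X(y^\nu h)|<\infty$ almost surely. Therefore
\[
 \Phi(w):=\sum_\nu\frac{(2\pi iw)^\nu}{\nu!}X(y^\nu h),\qquad w\in\bC^d,
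\]
is almost surely entire of exponential type. For each real $\xi$, continuity of
$X$ gives $\Phi(\xi)=X(\chi_\xi h)$ almost surely.

By modulation invariance, almost surely $|\Phi|=1$ on $\bQ^d$, and hence on
$\bR^d$. Then $\Phi(w)\overline{\Phi(\bar w)}=1$ on $\bC^d$, so $\Phi=e^G$
with $G$ entire. Since $\operatorname{Re}G(w)\leq C(1+|w|)$, the
Borel--Carath\'eodory inequality makes $G$ affine. It follows that there is a
random point $\tau\in\bR^d$ with
\[
 X(\chi_\xi h)=X(h)\chi_\xi(\tau)\quad\text{almost surely, for each }\xi.
\]
By \eqref{eq:schur}, $\E\chi_\xi(\tau)=\int\chi_\xi|h|^2\,d\lambda_d$, so
$\tau$ has density $|h|^2$. The characters span a dense subspace of
$L^2(|h|^2\lambda_d)$. Consequently $X(\phi h)=X(h)\phi(\tau)$ for every
$\phi$ in that space.

The same argument applies to $h_x:=h(\cdot-x)$ and gives a point $\tau_x$ with
density $|h_x|^2$. Taking $\phi=\ind_E/h_x$, we obtain, up to null events,
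\begin{equation}\label{eq:events}
 \{X(\ind_E)\neq0\}=\{\tau_x\in E\}
 \qquad\text{for Borel }E\subset\Omega+x.
\end{equation}
The left side does not involve $x$. Comparing probabilities shows that, for
every $y$, $|h|=|h_y|$ almost everywhere on $\Omega\cap(\Omega+y)$. By Fubini's
theorem $|h|$ is almost everywhere constant on $\Omega$, and \eqref{eq:hit}
follows.

Next let $E$ run through the intersections of $(\Omega+x)\cap(\Omega+y)$ with
rational boxes. Then \eqref{eq:events} shows that, for fixed $x$ and $y$,
almost surely
\begin{equation}\label{eq:glue}
 \tau_x\in\Omega+y\quad\Longrightarrow\quad\tau_x=\tau_y.
\end{equation}
Let $T:=\{\tau_x:x\in\bQ^d\}$, and fix $y\in\bR^d$. By \eqref{eq:glue},
$T\cap(\Omega+y)\subset\{\tau_y\}$ almost surely. The set $\Omega+\bQ^d$ has
full measure and $\tau_y$ has a density. Hence $\tau_y\in\Omega+x$ for some
rational $x$, and \eqref{eq:glue} gives $\tau_y=\tau_x\in T$.

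Thus, for each $y$, the set $\Omega+y$ almost surely contains exactly one
point of $T$. This event is jointly measurable in $y$ and the countable family
$(\tau_x)_{x\in\bQ^d}$. By Fubini's theorem some realization of $T$ has the
property for almost every $y$. The sets $\Omega-t$, $t\in T$, then tile
$\bR^d$.
\end{proof}

\begin{corollary}[Two scales]\label{cor:two}
If $h$ is a window and $t>1$, no Weyl field satisfies
$|X(h)|=|X(D_th)|=1$ almost surely.
\end{corollary}

\begin{proof}
Choose $y$ so that $E:=\Omega\cap(t\Omega+y)$ has positive measure. Applying
\eqref{eq:hit} to both windows would give
$\lambda_d(\Omega)=t^d\lambda_d(\Omega)$.
\end{proof}

\section{From lattice sequences to point processes}

Both of our constructions begin with a bounded stationary complex sequence
$Y=(Y_n)_{n\in\bZ^d}$. This section encodes such a sequence, with no added
noise, in the low frequencies of a perturbed lattice.

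We say that $Y$ has spectral density $S_Y$ on $\bT^d=\bR^d/\bZ^d$ if
$\E Y_n\overline{Y_0}=\int_{\bT^d}\overline{\chi_u(n)}S_Y(u)\,du$. Let $s$ be
uniform on $[0,1)^d$ and independent of everything else, and put
\[
 M_Y(f):=\sum_nY_nf(n+s),\qquad Z_R^Y(f;u):=M_Y(\chi_uD_Rf).
\]
The modulus of $Z_R^Y$ is periodic in $u$. For every realization of $Y$,
Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \int_{[0,1)^d}\int_{\bT^d}|Z_R^Y(f;u)|^2\,du\,ds
 \leq\|Y\|_\infty^2\|f\|_2^2.
\end{equation}
Let $V:=(-\frac14,\frac14)^d$ and $V_+:=V\cap\{\xi_1>0\}$. If $\phi$ is a
Schwartz function with $\operatorname{supp}\hat\phi\subset V$, then Poisson
summation gives
\begin{equation}\label{eq:poisson}
 \sum_n\phi(n+s)=\int\phi\,d\lambda_d,\qquad
 \E|M_Y(\phi)|^2=\int|\hat\phi|^2S_Y\,d\lambda_d.
\end{equation}

\begin{proposition}[Encoding]\label{prop:encode}
Let $Y$ be bounded, stationary and ergodic, with spectral density $S_Y$. There
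are an ergodic Delone process $\eta$ of intensity one, defined in terms of
$(Y,s)$, and a smooth function $\psi$ without zeros in $V_+$, such that:
\begin{enumerate}
\item $\sigma_\eta$ is absolutely continuous on $V$,
$S_\eta=|\psi|^2S_Y$ on $V_+$, and
$\sigma_\eta(B_\varepsilon)=O(\varepsilon^n)$ for every $n$;
\item for every $f\in\cD$ and every compact $E\subset V_+$,
\[
 \int_E\E\bigl|Z_R(f;u)-\psi(u)Z_R^Y(f;u)\bigr|^2\,du\longrightarrow0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
A smooth function on $\bT^d$ is the symbol of a convolution operator on
$\bZ^d$ with summable kernel. Let $\mathsf A$ have a smooth, odd, imaginary
symbol equal to $2\pi i\xi_1$ on $V$. Its kernel is real and its transpose is
$-\mathsf A$. Let $\mathsf B$ have symbol $b(\xi_1)$, where $b$ is smooth on
$\bT$, positive on $(0,\frac12)$ and zero on $[-\frac12,0]$. For a small
constant $\epsilon>0$, put
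\[
 g:=2\epsilon\operatorname{Re}(\mathsf B^{\top}Y),\qquad
 \psi(\xi):=2\pi i\epsilon\,\xi_1b(\xi_1).
\]
Consider the equation
\begin{equation}\label{eq:fixed}
 v+\sum_{j\geq2}\frac1{j!}(-\mathsf A)^{j-1}(v^j)=g
 \qquad\text{in }\ell^\infty(\bZ^d;\bR),
\end{equation}
with powers taken coordinatewise. On the ball $\|v\|_\infty\leq\varrho$, the
series has Lipschitz constant at most $e^{\varrho\|\mathsf A\|}-1$. Fix
$\varrho\in(0,\frac14]$ making this at most $\frac12$, and then $\epsilon$ with
$\|g\|_\infty\leq\varrho/2$. The contraction principle gives a unique solution
in that ball. It is a measurable, shift-equivariant function of $Y$. With
$\mathbf e_1$ the first coordinate vector, define
\[
 \eta:=\{n+s+v_n\mathbf e_1:n\in\bZ^d\}.
\]
This is a Delone process of intensity one. It is a factor of the suspension of
$Y$, so it is stationary and ergodic.

Let $\phi$ be Schwartz with $\operatorname{supp}\hat\phi\subset V$, and write
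$\phi'_n:=\partial_1\phi(n+s)$. Then $\phi$ is entire and
$\partial_1^j\phi(n+s)=(\mathsf A^{j-1}\phi')_n$. Taylor expansion,
\eqref{eq:poisson} and \eqref{eq:fixed} give
\[
 M(\phi)=\sum_{j\geq1}\frac1{j!}\sum_nv_n^j(\mathsf A^{j-1}\phi')_n
 =\sum_ng_n\phi'_n.
\]
The sums converge absolutely because $\phi'\in\ell^1$. If $\Psi$ denotes the
Fourier multiplier with symbol $\psi$, the identity reads
\begin{equation}\label{eq:exact}
 M(\phi)=M_Y(\Psi\phi)+\overline{M_Y(\Psi\bar\phi)}.
\end{equation}
By \eqref{eq:poisson}, the restriction of $\sigma_\eta$ to $V$ is dominated by
the measure with density $2(|\psi|^2S_Y)(\xi)+2(|\psi|^2S_Y)(-\xi)$. When
$\operatorname{supp}\hat\phi\subset V_+$, the second term of \eqref{eq:exact}
vanishes, so $S_\eta=|\psi|^2S_Y$ on $V_+$. Since $\psi$ vanishes to infinite
order at the origin, (1) follows.

For (2), suppose first that $\hat f\in C_c^\infty$. For large $R$ and all
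$u\in E$, the function $\chi_uD_Rf$ has spectrum in $V_+$. The integrand in (2)
then equals
\[
 \int R^d|\hat f(R(\xi-u))|^2|\psi(\xi)-\psi(u)|^2S_Y(\xi)\,d\xi,
\]
whose integral over $E$ is $O(R^{-2})$. The bounds \eqref{eq:L2} and
\eqref{eq:parseval} extend the convergence to $\cD$.
\end{proof}

\section{Removing the noise for a tile}

We divide the frequencies into slabs, and colour the cells of a fine grid by
these slabs. A tiling lets us arrange that most translates of the window see
nearly every colour exactly once. Each frequency is then carried by one cell
of the window, and there is no interference.

\subsection{Chirps and colourings}

Write $[q]:=\{0,\ldots,q-1\}$. A \emph{block} of side $q$ is a unimodular
function $a$ on $[q]^d$. Its polynomial is
$P_a(u):=q^{-d/2}\sum_na_n\chi_u(n)$. Norms of periodic functions are taken in
$L^2(\bT^d)$. For pairwise disjoint sets $A_i$,
\begin{equation}\label{eq:disjoint}
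 \Bigl\|\,\Bigl|\sum_if_i\Bigr|-\ind_{\bigcup_iA_i}\Bigr\|_2
 \leq\sum_i\bigl\||f_i|-\ind_{A_i}\bigr\|_2,
\end{equation}
as one sees by changing the modulus of each $f_i$ to $\ind_{A_i}$. For
$j\in[J]$, let $E_j^J:=\{u\in\bT^d:j/J\leq u_1<(j+1)/J\}$.

The first lemma is classical, and we include a proof.

\begin{lemma}[Chirps]\label{lem:chirp}
Given $J$ and $\varepsilon>0$, for all large $L$ there are blocks $c^j$,
$j\in[J]$, of side $L$ with
$\bigl\||P_{c^j}|-\sqrt J\ind_{E_j^J}\bigr\|_2\leq\varepsilon$.
\end{lemma}

\begin{proof}
Modulation and tensor products reduce the claim to $d=1$ and $j=0$. Take
$c_n=e(-n^2/(2JL))$. For $0\leq k<L$, the $k$th Fourier coefficient of
$|P_c|^2$ is
\[
 r_k=\frac1L\,e\Bigl(-\frac{k^2}{2JL}\Bigr)
 \sum_{n=0}^{L-k-1}e\Bigl(-\frac{nk}{JL}\Bigr).
\]
For fixed $k$ it tends to $\int_0^1e(-tk/J)\,dt$, which is the $k$th
coefficient of $J\ind_{[0,1/J)}$. Summing the geometric series gives
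\[
 |r_k|\leq\frac J{2k},\qquad
 |r_{L-k}|\leq\min\Bigl\{\frac kL,\frac J{2k}\Bigr\}
 \qquad(1\leq k\leq L/2).
\]
Dominated convergence in $\ell^2$ shows that $|P_c|^2\to J\ind_{[0,1/J)}$ in
$L^2$. Now use $|\sqrt x-\sqrt y|^2\leq|x-y|$.
\end{proof}

Some tiles admit no periodic tiling \cite{GT24}, so the colouring below is
allowed a small proportion of defects.

\begin{lemma}[Colourings]\label{lem:colour}
Let $h$ be a tiling window and $\delta>0$. There are integers $N,p\geq1$, a
finite set $F\subset\bZ^d$ whose cardinality $J$ divides $p$, unimodular
numbers $(\omega_m)_{m\in F}$, and a $p\bZ^d$-periodic map
$\kappa:\bZ^d\to[J]$ with these properties.
\begin{enumerate}
\item With $C_m:=N^{-1}(m+[0,1)^d)$, the function
$\tilde h:=(N^d/J)^{1/2}\sum_{m\in F}\omega_m\ind_{C_m}$ satisfies
$\|\tilde h(\cdot+y)-h\|_2\leq\delta$ whenever $\|y\|_\infty\leq1/N$.
\item The map $\kappa$ takes all values equally often on $[p]^d$.
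\item The proportion $\vartheta(x):=1-|\kappa(x+F)|/J$ of colours missing from
$x+F$ has mean at most $\delta^2$ over $x\in[p]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the tile of $h$. Let $F$ index the cells $C_m$ that are more
than half covered by $\Omega$, and let $\Omega_N$ be their union. Let
$\omega_m$ be the phase of the mean of $h$ on $C_m$, chosen arbitrarily if that
mean is zero. Cell averages converge in $L^2$ as $N\to\infty$, so
$\lambda_d(\Omega_N\triangle\Omega)\to0$. On $\Omega\cap C_m$, the distance
from $h$ to $\lambda_d(\Omega)^{-1/2}\omega_m$ is at most twice the distance
from $h$ to its cell average. Hence $\tilde h\to h$ in $L^2$, and (1) holds
for large $N$.

Let $T$ be a tiling set for $\Omega$. It is uniformly discrete, because
$\Omega$ overlaps its small translates in positive measure. Define
\[
 \nu(n):=\#\{(y,t)\in F\times T:y+\lfloor Nt\rfloor=-n\}.
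\]
Then
$\nu(-\lfloor Nw\rfloor)=\sum_t\ind_{\Omega_N}(w-\lfloor Nt\rfloor/N)$.
Comparing this term by term with $1=\sum_t\ind_\Omega(w-t)$ gives
\[
 \varepsilon_N:=\limsup_{p\to\infty}p^{-d}\sum_{n\in[p]^d}|\nu(n)-1|
 \leq C_T\sup_{\|y\|_\infty\leq1/N}
 \lambda_d\bigl((\Omega_N+y)\triangle\Omega\bigr)\longrightarrow0.
\]

Identify $F$ with $[J]$. If $\nu(n)=1$, give $n$ the colour $y$ in its unique
representation. Colour the other sites arbitrarily. Suppose that $y$ is
missing from $x+F$. Either $\nu(x+y)=0$, or
$-x-y=y'+\lfloor Nt\rfloor$ for some $(y',t)\in F\times T$. In the second case
the site $n=x+y'$ has the representation $(y,t)$, and so $\nu(n)\geq2$. Such a
site accounts for at most $\nu(n)\leq2|\nu(n)-1|$ colours. Therefore at most
\[
 2\sum_{n\in x+F}|\nu(n)-1|
\]
colours are missing from $x+F$. Restrict the colouring to $[p]^d$, for a large
multiple $p$ of $J$, and extend it periodically. The mean $\bar\vartheta$ of
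$\vartheta$ is then at most $2\varepsilon_N+o(1)$ as $p\to\infty$.

A colour of density $f_y$ is missing from a proportion at least $1-Jf_y$ of
the sets $x+F$. Hence $\sum_y(1/J-f_y)_+\leq\bar\vartheta$, and we obtain (2)
by recolouring, periodically, a proportion at most $\bar\vartheta$ of the sites.
Each site lies in $J$ translates of $F$, so this increases the mean of
$\vartheta$ by at most $\bar\vartheta$. Taking $N$ and then $p$ large proves
(3).
\end{proof}

To repeat the construction at larger scales, we need a block that follows the
colouring and is itself flat.

\begin{lemma}[Flat coloured blocks]\label{lem:block}
Let $\kappa,p,J,\delta$ be as in Lemma~\ref{lem:colour}. Let $c^j$ be blocks of
side $L$ given by Lemma~\ref{lem:chirp} with $\varepsilon=\delta p^{-d}$. For
all large $L'$ there is a block $a$ of side $LpL'$ with
$\||P_a|-1\|_2\leq2\delta$ whose restriction to each cube $Lm+[L]^d$,
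$m\in[pL']^d$, is a unimodular multiple of a translate of $c^{\kappa(m)}$.
\end{lemma}

\begin{proof}
Put $K:=p^d/J$. Choose $\iota$ so that
$(\kappa,\iota):[p]^d\to[J]\times[K]$ is a bijection. Let $\tilde c^{\,i}$,
$i\in[K]$, be blocks of side $L'$ from Lemma~\ref{lem:chirp}, with error
$\delta(Lp)^{-d/2}$. Set
\[
 a_{n+Lm+Lpm'}:=c_n^{\kappa(m)}\,\tilde c_{m'}^{\,\iota(m)},
 \qquad n\in[L]^d,\ m\in[p]^d,\ m'\in[L']^d.
\]
Then
\[
 P_a(u)=\sum_{m\in[p]^d}p^{-d/2}\chi_u(Lm)
 P_{c^{\kappa(m)}}(u)P_{\tilde c^{\,\iota(m)}}(Lpu).
\]
Since $|P_{c^j}|\leq L^{d/2}$ and $JK=p^d$, the modulus of the $m$th term is
within $2\delta p^{-d}$ in $L^2$ of the indicator of
\[
 \{u:u\in E^J_{\kappa(m)},\ Lpu\in E^K_{\iota(m)}\}.
\]
These sets partition $\bT^d$, so \eqref{eq:disjoint} applies.
\end{proof}

\subsection{One sequence for all tiles}

\begin{proposition}\label{prop:morse}
There is a stationary ergodic unimodular sequence $Y$, with spectral density
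$S_Y>0$ almost everywhere, having the following property. For every tiling
window $h$ there is a sequence of scales $R\to\infty$ along which
\[
 |Z_R^Y(h;u)|\longrightarrow S_Y(u)^{1/2},\qquad
 |Z_R^Y(\bar h;u)|\longrightarrow S_Y(u)^{1/2}
\]
in measure, for the product of $\Pp$ and Haar measure on $\bT^d$.
\end{proposition}

\begin{proof}
\emph{The blocks.} Let $(h_k)$ be an $L^2$-dense sequence in the set of tiling
windows, with every term repeated infinitely often. Begin with the block
$b^0=1$ of side $Q_0=1$. Given $b^{k-1}$ of side $Q_{k-1}$, apply
Lemmas~\ref{lem:colour} and~\ref{lem:block} to $h_k$ with
\[
 \delta=\delta_k:=2^{-k}Q_{k-1}^{-d/2}.
\]
Take $L\geq2$, and take $L'$ so large that $x+F\subset[pL']^d$ for all but a
proportion $2^{-k}$ of the $x\in[pL']^d$. Call the resulting block $a^k$, let
$q_k$ be its side, and put
\[
 Q_k:=Q_{k-1}q_k,\qquad b^k_{n+Q_{k-1}m}:=b^{k-1}_na^k_m,\qquad P_k:=P_{b^k}.
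\]
Then $P_k(u)=P_{k-1}(u)P_{a^k}(Q_{k-1}u)$ and $|P_{k-1}|\leq Q_{k-1}^{d/2}$.
Thus $\||P_k|-|P_{k-1}|\|_2\leq2^{1-k}$, and $|P_k|$ has an $L^2$ limit, which
we call $S_Y^{1/2}$. The series $\sum_k\bigl||P_{a^k}(Q_{k-1}u)|-1\bigr|$
converges almost everywhere, and each factor is almost everywhere nonzero.
Hence $S_Y>0$ almost everywhere.

\emph{The sequence.} Let $t_0=0$ and $t_k=t_{k-1}+Q_{k-1}t^{(k)}$, where the
$t^{(k)}$ are independent and uniform on $[q_k]^d$. Then $t_k$ is uniform on
$[Q_k]^d$, and the cubes $[Q_k]^d-t_k$ almost surely increase to $\bZ^d$. With
an independent uniform phase $\zeta_0$, define consistently
\[
 Y_n:=\zeta_0\,b^k_{n+t_k}\overline{b^k_{t_k}},\qquad n\in[Q_k]^d-t_k.
\]
This is the limit in law of the periodic extensions of $b^k$, each given a
uniform shift and a uniform phase. It is therefore stationary. Moreover,
\[
 \E Y_n\overline{Y_0}
 =\lim_k\int_{\bT^d}\overline{\chi_u(n)}|P_k(u)|^2\,du,
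\]
so its spectral density is $S_Y$.

\emph{The scales.} Fix $k$ and use the data chosen at stage $k$. Put
$\ell:=Q_{k-1}L$ and $R_k:=N\ell$. Write $t_k=\ell x+t'$ with
$t'\in[\ell]^d$, so that $x$ is uniform on $[pL']^d$. The event
$G_k:=\{x+F\subset[pL']^d\}$ has probability at least $1-2^{-k}$.

Choose $F_x\subset F$ so that $x+F_x$ contains exactly one site of each colour
occurring in $x+F$. Let $\tilde h_x$ be the restriction of $\tilde h$ to the
cells indexed by $F_x$, and put $f:=\tilde h_x(\cdot+t'/R_k)$. This function
does not depend on $s$, and
\begin{equation}\label{eq:fh}
 \|f-h_k\|_2\leq\delta_k+\vartheta(x)^{1/2}.
\end{equation}
We have $(n+s+t')/R_k\in C_m$ exactly when $n+t_k\in\ell(x+m)+[\ell]^d$.
Summing over these cubes gives, on $G_k$,
\[
 Z^Y_{R_k}(f;u)=P_{k-1}(u)\sum_{m\in F_x}
 \theta_m(u)J^{-1/2}P_{c^{\kappa(x+m)}}(Q_{k-1}u),
 \qquad|\theta_m(u)|=1.
\]
The colours in this sum are distinct. By \eqref{eq:disjoint}, the modulus of
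the sum is within $\delta_k$ in $L^2(\bT^d)$ of the indicator of a set of
measure $1-\vartheta(x)$. Hence
\[
 \bigl\||Z^Y_{R_k}(f;\cdot)|-|P_{k-1}|\bigr\|_2
 \leq Q_{k-1}^{d/2}\bigl(\delta_k+\vartheta(x)^{1/2}\bigr).
\]
Combining this with \eqref{eq:parseval}, \eqref{eq:fh} and
$\E\vartheta(x)\leq\delta_k^2$, we get
\[
 \Bigl(\E\Bigl[\ind_{G_k}
 \bigl\||Z^Y_{R_k}(h_k;\cdot)|-|P_{k-1}|\bigr\|_2^2\Bigr]\Bigr)^{1/2}
 \leq4Q_{k-1}^{d/2}\delta_k=2^{2-k}.
\]
Conjugating the $\omega_m$ gives the same bound for $\bar h_k$. For a tiling
window $h$, pass to a subsequence with $h_k\to h$ and use \eqref{eq:parseval}
again. This proves both limits.

\emph{Ergodicity.} The array $(Y_n\overline{Y_m})_{n,m}$ is an equivariant
function of the point $(t_k)$ in the odometer $\varprojlim(\bZ/Q_k\bZ)^d$, and
so is ergodic. Almost every ergodic component of $Y$ therefore gives this array
the same law. The spectral density and the law of $|Z_R^Y|$ depend only on that
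law. We replace $Y$ by such a component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\Delta(X,h):=\E\min\{1,\bigl||X(h)|^2-1\bigr|\}$ is continuous on
the compact space $\fW$. Define
\begin{equation}\label{eq:constants}
 c(h):=\min_{X\in\fW}\Delta(X,h),\qquad
 c(h,t):=\min_{X\in\fW}\bigl(\Delta(X,h)+\Delta(X,D_th)\bigr).
\end{equation}
Theorem~\ref{thm:limits}(1) and the identity $I_{tR,h}=I_{R,D_th}$ give the
inequalities in (1) and (3). The constants are positive in the stated cases by
Theorem~\ref{thm:rigid} and Corollary~\ref{cor:two}.

For (2), rescaling space reduces the claim to $r=\frac14$. Apply
Proposition~\ref{prop:encode} to the sequence of
Proposition~\ref{prop:morse}. Along the scales attached to $h$, both
$|Z_R(h;u)|^2$ and $|Z_R(\bar h;u)|^2$ tend in product measure to
$|\psi(u)|^2S_Y(u)=S_\eta(u)$ on $V_+$. Since
$|Z_R(h;-u)|=|Z_R(\bar h;u)|$ and $S_\eta$ is even, the first convergence holds
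on $V\supset B_{1/4}$. By \eqref{eq:center} it also holds for $I_{R,h}$. A
subsequence converges almost everywhere in the product space, and Fubini's
theorem finishes the proof.
\end{proof}

\begin{remark}[Absolutely continuous spectrum]\label{rem:cox}
Tiling windows admit no uniform lower bound even among ergodic processes with
$\sigma_\eta\ll\lambda_d$ on all of $\bR^d$. Let $\eta$ be the process just
constructed. Take an even Schwartz probability density $\varphi$ such that
$\hat\varphi$ is supported in $V$ and positive on $B_{1/8}$. The Cox process
$\eta_n$ directed by $n\,\eta*\varphi$ is ergodic, has intensity $n$, and has
Bartlett measure
\[
 n\lambda_d+n^2\hat\varphi^2\sigma_\eta
 =n(1+n\hat\varphi^2S_\eta)\lambda_d.
\]
Its centered Fourier sum is $nM(\varphi*(\chi_uD_Rh))$ plus a term of variance
$n$. As in \eqref{eq:L2},
\[
 \int_{B_{1/8}}\E\bigl|M(\varphi*(\chi_uD_Rh))-\hat\varphi(u)Z_R(h;u)\bigr|^2du
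 \leq C\int|\hat h(w)|^2\min\{1,|w|^2/R^2\}\,dw\to0.
\]
For $U$ uniform on $B_{1/8}$, it follows that $\liminf_R\Delta_R$, computed
for $\eta_n$, tends to zero as $n\to\infty$.
\end{remark}

\section{Density of the Fourier limits}\label{sec:density}

We approximate a Weyl field by a periodic comb, and then use a quadratic phase
to make that comb recur at arbitrarily large scales.

For a stationary sequence $c$ with $\E|c_0|^2=1$, define
\[
 X^c(f):=\sum_nc_n\,e(\theta+\langle\beta,n\rangle)f(n+s),
\]
where $(\theta,\beta,s)$ is uniform on $\bT\times\bT^d\times[0,1)^d$ and
independent of $c$. The terms are orthogonal, and $\E|X^c(f)|^2=\|f\|_2^2$.
Phases and modulations are absorbed by $(\theta,\beta)$, and translations by
$s$ and the stationarity of $c$. Thus $X^c$ is a Weyl field. We call it a
\emph{periodic comb} if $c_n=a_{n+t}$, with $a$ deterministic and
$q\bZ^d$-periodic and $t$ uniform on $[q]^d$.

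\begin{lemma}[Periodic approximation]\label{lem:periodic}
The fields $X^c\circ D_N$, with $X^c$ a periodic comb and $N\geq1$, are dense
in $\fW$.
\end{lemma}

\begin{proof}
Let $X$ be a Weyl field. Replacing it, with small probability, by a suitable
multiple of white noise, we may assume that $\varkappa=1$ in \eqref{eq:schur}.
Let $\operatorname{sinc}$ be the inverse Fourier transform of
$\ind_{(-1/2,1/2)^d}$, and put
\[
 c_n:=X\bigl(D_N^{-1}\operatorname{sinc}(\cdot-n)\bigr).
\]
This sequence is stationary and $\E|c_0|^2=1$. Let $\hat f\in C_c^\infty$, and
represent $\beta$ in $(-\frac12,\frac12)^d$. With probability tending to one as
$N\to\infty$, the function $\chi_\beta D_Nf$ has spectrum in that cube. The
sampling theorem then gives
\[
 X^c(D_Nf)=X\bigl(D_N^{-1}[e(\theta)\chi_\beta\,(D_Nf)(\cdot+s)]\bigr).
\]
Given $(\theta,\beta,s)$, the right side has the law of $X(f)$. Such $f$ are
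dense in $L^2$, so $X^c\circ D_N\to X$.

Now fix $N$. The sequence $c$ is a limit in law of uniformly shifted periodic
sequences of mean square one. Indeed, truncate $c$, fill a very large cube with
independent samples on large subcubes, repeat a typical realization
periodically, and normalize. For $f\in C_c$, the law of $X^c(D_Nf)$ depends
continuously on the law of $c$. The lemma follows.
\end{proof}

Let $\operatorname{SL}_2(\bR)$ act on columns $(x,\xi)^\top$ with entries in
$\bR^d$. The metaplectic representation \cite[Chapter~4]{Fol89} is a
continuous projective unitary representation $\mu$ on $L^2(\bR^d)$ such that
$\mu(g)\pi(z)\mu(g)^{-1}$ is a unimodular multiple of $\pi(gz)$. Put
\[
 \mathsf n_\alpha:=\begin{pmatrix}1&0\\ \alpha&1\end{pmatrix},\qquad
 \mathsf d_R:=\begin{pmatrix}R&0\\0&R^{-1}\end{pmatrix}.
\]
Up to phases, $\mu(\mathsf n_\alpha)$ is multiplication by $e(\alpha|x|^2/2)$,
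$\mu(\mathsf n_\alpha^\top)$ is the Fourier multiplier $e(-\alpha|\xi|^2/2)$,
and $\mu(\mathsf d_R)=D_R$. The formula $X\cdot g:=X\circ\mu(g)$ defines a
continuous right action on $\fW$.

\begin{lemma}[Recurrence]\label{lem:recur}
Let $X^c$ be a periodic comb. In every neighbourhood of $X^c$ there is a field
of the form
\[
 \lim_{k\to\infty}X^c\cdot\mathsf n_\alpha\mathsf d_{R_k},
 \qquad R_k=\alpha^{-2k},
\]
with $\alpha\in(0,1)$ irrational.
\end{lemma}

\begin{proof}
Write $c_n=a_{n+t}$ with period $q$, and put $\mathcal A(f):=\sum_na_nf(n)$ for
Schwartz $f$. Then $X^c(f)$ has the law of $\zeta|\mathcal A(\pi(z)f)|$, with
$z$ uniform on $\bR^{2d}/q\bZ^{2d}$. Let $m$ be a positive multiple of $2q^2$.
The measure $\mathcal A$ is carried by $\bZ^d$, and its Fourier transform is a
measure carried by $q^{-1}\bZ^d$. Hence $\mathcal A$ is fixed by
$\mu(\mathsf n_m)$ and $\mu(\mathsf n_m^\top)$, up to phases. Both matrices
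preserve the law of $z$. Therefore
\[
 X^c\cdot\gamma=X^c,\qquad
 \gamma:=\mathsf n_m^\top\mathsf n_m=\begin{pmatrix}1+m^2&m\\m&1\end{pmatrix}.
\]
Put $\alpha:=(\sqrt{m^2+4}-m)/2$, which is irrational, and let
$b:=\alpha/(1+\alpha^2)$ and $g:=\mathsf n_\alpha\mathsf n_{-b}^\top$. The
columns of $g$ are proportional to $(1,\alpha)^\top$ and $(-\alpha,1)^\top$.
These are eigenvectors of $\gamma$ with eigenvalues $\alpha^{-2}$ and
$\alpha^2$. Thus $g\mathsf d_{R_k}=\gamma^kg$, and
\[
 \mathsf n_\alpha\mathsf d_{R_k}=g\,\mathsf n_b^\top\mathsf d_{R_k}
 =\gamma^kg\,\mathsf n_{b/R_k^2}^\top.
\]
So $X^c\cdot\mathsf n_\alpha\mathsf d_{R_k}\to X^c\cdot g$. Finally, $g$ tends
to the identity as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}\textup{(2)}]
Multiplying all scales by $N$ changes a limit $X$ into $X\circ D_N$. By
Lemma~\ref{lem:periodic}, it suffices to realize the limits in
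Lemma~\ref{lem:recur}. Put
\[
 Y_n:=a_{n+t}\,e\bigl(\theta+\langle\beta,n\rangle+\alpha|n|^2/2\bigr).
\]
This sequence is bounded and has spectral density one. Its shift by
$j\in\bZ^d$ is induced by the measure-preserving map
\[
 (t,\beta,\theta)\longmapsto
 \bigl(t+j,\ \beta+\alpha j,\ \theta+\langle\beta,j\rangle+\alpha|j|^2/2\bigr)
\]
of $(\bZ/q\bZ)^d\times\bT^d\times\bT$. To check ergodicity, expand an invariant
$L^2$ function as $\sum_lF_l(t,\beta)e(l\theta)$. The moduli of the Fourier
coefficients of $F_l(t,\cdot)$ are invariant under translation by
$lq\mathbf e_1$, so $F_l=0$ for $l\neq0$. The function $F_0$ is constant
because $\alpha$ is irrational.

Expanding $|n+s|^2$ and absorbing the terms containing $s$ into
$(\theta,\beta)$ shows that $M_Y$ has the law of $X^c\cdot\mathsf n_\alpha$.
For every $u$, the field $Z_R^Y(\cdot\,;u)$ therefore has the law of
$X^c\cdot\mathsf n_\alpha\mathsf d_R$. Let $\eta$ be given by
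Proposition~\ref{prop:encode}, and let $U$ be uniform on $V_+$. Then
\[
 X_R(f)-\zeta\frac{\psi(U)}{|\psi(U)|}Z_R^Y(f;U)\longrightarrow0
\]
in probability for every $f\in\cD$. Hence $X_{R_k}$ has the required limit.
\end{proof}

\begin{remark}[Optimal constants]
By Theorem~\ref{thm:limits}(2), the constants \eqref{eq:constants} cannot be
increased in Theorem~\ref{thm:main}, even for ergodic hyperuniform Delone
processes.
\end{remark}

\section{Conclusion}

Once the Gaussian assumption is dropped, stationarity and a random frequency
still force Heisenberg invariance. Up to closure, this invariance and the
second-moment bound are the only constraints. They keep the periodogram noisy
for every window except the tiling windows, where the noise can vanish along a
sequence of scales. We have not computed $c(h)$ for the ball. We also do not
know whether every Weyl field is itself a limit, or whether the ball $B_r$ in
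Theorem~\ref{thm:main}(2) can be replaced by $\bR^d$.

\end{document}
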